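# Finding Planted Cliques in Sublinear Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mardia, Asi and Chandrasekher showed that a clique of size $k=\omega(\sqrt n)$ planted in $G(n,\frac12)$ can be recovered in sublinear time, and in time $\widetilde O((n/k)^3+n)$ once $k\ge 32\sqrt{n\log n}$. We give a short, self-contained proof with slightly better bounds. For large cliques it consists of one degree test, one pass over common neighbours and a union bound. For smaller cliques we repeat the same test, and Markov's inequality replaces the external clique-finding algorithm used in the original proof.

Separately, we prove their conditional lower bound for all non-adaptive algorithms, without assuming a rectangular query set.

## 1 Introduction

In the planted clique problem, a random set $K$ of $k$ vertices in an Erdős–Rényi graph $G(n,\frac12)$ is made into a clique, and the task is to find $K$. The main result of Mardia, Asi and Chandrasekher [MAC20] is that for $k=\omega(\sqrt n)$ this can be done without reading most of the graph.

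Their proof rests on a completion routine that recovers $K$ from any $2\log n$ of its vertices, even adversarially chosen ones. For $k=o(\sqrt{n\log n})$ it also invokes the linear time algorithm of Feige and Ron [FR10]. This suggests two questions:

1. *Does clique completion have to withstand an adversary?*
2. *Is a separate linear time solver needed?*

We show that the answer to both is no.

### 1.1 Our Contribution

**Algorithms:** Rows (A)–(C) below are the three recovery guarantees of [MAC20], with (B) the headline bound. The last two rows are what we prove.

| | Clique size | Running time | Failure probability |
|---|---|---|---|
| (A) | $k\ge 8\sqrt{n\log n}$ | $O(nL+n\log n)$, given any $L\ge \frac{4n\log^2 n}{k}$ | $O\big(\frac{\log^2 n}{\sqrt n}\big)$ |
| (B) | $k\ge 32\sqrt{n\log n}$ | $O\big(\frac{n^3}{k^3}\log^3 n+n\log n\big)$ | $O\big(\frac{\log^2 m}{\sqrt m}\big)$, $m=\frac{512n\log n}{k}$ |
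| (C) | $\omega(\sqrt n)=k=o(\sqrt{n\log n})$ | $O\big(\frac{n^3}{k^2}e^{-k^2/(24n)}\big)$ | $\frac13+o(1)$ |
| Theorem 1 | $k\ge 8\sqrt{n\log n}$ | $O\big(\frac{n^3}{k^3}\log^2 n+n\log n\big)$ | $\frac4n$ |
| Theorem 2 | $k\ge 10\sqrt n$ | $O\big(n^2e^{-k^2/(20n)}+\frac{n^2}{k}\log n\big)$ | $56e^{-k^2/(20n)}+\frac4n$ |

Theorem 1 gives (A) and (B), and Theorem 2 gives (C); see Remarks 5.1 and 5.2. In [MAC20] each guarantee is stated for a named procedure. We achieve the guarantees with simpler procedures, which are deterministic and need only a lower bound on the clique size.

**Impossibility Results:** Assuming the Planted Clique Conjecture, [MAC20] also rule out detection in time $O(n^{3-\delta}/k^3)$. Their result covers non-adaptive algorithms with a rectangular query set, in the model where vertices join the clique independently. Theorem 3 drops rectangularity and also covers cliques of fixed size. We claim greater generality for that theorem, not a shorter proof. The recovery results do not depend on it.

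### 1.2 Open problems

Two questions from [MAC20] are not settled here.

1. *Can cliques of size $o(\sqrt{n\log n})$ be found in time $O(n^{2-\delta})$?*
2. *Can adaptive queries beat the running time $(n/k)^3$ for detection by a polynomial factor?*

## 2 Related work

Kučera [Kuč95] observed that degrees reveal the clique when $k\ge C\sqrt{n\log n}$, and [MAC20] made this sublinear by subsampling. Subsampled degree tests were later used to detect other planted subgraphs [HMP21, Hul26]. In particular, the degree-on-a-cut test of [Hul26] detects a clique with $O((n/k)^3\log^2 n)$ queries.

The completion routine of [MAC20] descends from one of Dekel, Gurel-Gurevich and Peres [DGP14], which also allows an adversarial seed. We instead use the single pass of Rácz and Schiffer [RS19], who take the common neighbours of the lowest-numbered clique vertices in a sample. They find those vertices by exhaustive search.

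Iterated degree filtering is due to [DGP14], and our threshold has the same form as theirs. Mardia [Mar21] ran such a filter on fixed disjoint blocks, with changing thresholds, to save space. We borrow that layout.

Our part is to notice that these ingredients suffice for all three recovery guarantees, and to analyse the iteration through a single one-sided invariant.

On the hardness side, Mardia, Verchand and Wein [MVW24] treated arbitrary non-adaptive query sets for low-degree tests, by reducing to query sets on few vertices. They asked whether this can be done under the Planted Clique Conjecture. Theorem 3 does so, and we know of no earlier proof. Its method of bounding relative entropy one vertex at a time, given hidden labels, is standard; see for example [Ste17].

## 3 Our techniques

### 3.1 Algorithms

We test a vertex by counting its neighbours in a reference set $R$. Membership in the clique raises the expected count by $|R\cap K|/2$, while the noise has order $\sqrt{|R|}$. The quality of $R$ is therefore measured by the ratio $|R\cap K|^2/|R|$.

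If this ratio is at least $16\ln n$, then with high probability the test makes no mistake on a block $B$ disjoint from $R$. The seed it produces then equals *a set determined by $K$ alone*, namely the first few vertices of $B\cap K$. We only need to check that this one set has no common neighbour outside $K$.

This removes from the proof in [MAC20] the union bound over all seeds, the resampling and second pass that discard false positives, the genie argument, and the nested call to completion.

When $k\ge8\sqrt{n\log n}$, a fixed set $R$ already has a large enough ratio. For smaller $k$, we use the vertices that pass one test as the reference set for the next. Each round doubles our lower bound on the ratio.

### 3.2 Impossibility results

If there are far fewer than $(n/k)^3$ queries, then all queries at vertices that are queried at most $n/k$ times can be answered by coin flips. Far fewer than $(n/k)^2$ vertices remain, and on so few vertices the clique is below the square root threshold.

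## 4 Notation and Technical Definitions

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one. Throughout, $n$ exceeds a sufficiently large absolute constant. The vertex set is $V=\{1,\dots,n\}$, and $\deg_R(v)$ is the number of neighbours of $v$ in $R$.

**Definition 4.1 (Planted clique distribution).** In $\mathsf G(n,\frac12,k)$, the set $K$ is a uniformly random $k$-subset of $V$. All pairs inside $K$ are edges, and every other pair is an edge independently with probability $\frac12$.

In Section 5 the input is drawn from $\mathsf G(n,\frac12,k^*)$, and the algorithm is told only a real number $k\le k^*$. We set
$$q=k/n,\qquad s=\lceil 2\log n\rceil .$$

**Definition 4.2 (Typical and strong sets).** A set $B$ is *typical* if $|B\cap K|\ge q|B|/2$. For $\mu>0$, a set $R$ is *$\mu$-strong* if it is nonempty and $|R\cap K|^2\ge 8\mu|R|$.

By the Chernoff bound (Lemma 7.2), every fixed set $B$ satisfies
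$$\mathbb P(B\text{ is not typical})\le e^{-q|B|/8}.\tag{1}$$

### 4.1 Model of Computation

As in [MAC20], reading an entry of the adjacency matrix takes unit time, as do elementary operations on vertices and counters.

## 5 Algorithms

### 5.1 Filtering and Clique Completion

For disjoint sets $R$ and $B$, define
$$\mathrm{Filter}(R,B,\mu)=\Big\{v\in B:\ \deg_R(v)\ge \tfrac{|R|}2+\sqrt{\tfrac{\mu|R|}2}\Big\}.$$
A vertex of $B$ is *misclassified* if it lies in exactly one of this set and $K$.

**Lemma 5.1 (Filtering).** *Fix $K$ and disjoint sets $R,B$, where $R$ is $\mu$-strong. Each $v\in B$ is misclassified with probability at most $e^{-\mu}$.*

*Proof.* Let $\tau=\sqrt{\mu|R|/2}$, so that $|R\cap K|\ge4\tau$. The count $\deg_R(v)$ is a sum of $|R|$ independent indicators. Its mean is $|R|/2$ if $v\notin K$, and at least $|R|/2+2\tau$ if $v\in K$. In either case an error requires a one-sided deviation of at least $\tau$. By Hoeffding's inequality (Lemma 7.1), this has probability at most $e^{-2\tau^2/|R|}=e^{-\mu}$. ∎

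> **Algorithm 1: Filter-And-Complete$(R,B)$**
>
> 1. Let $W$ consist of the $s$ lowest-numbered vertices of $\mathrm{Filter}(R,B,2\ln n)$. Declare failure if there are fewer than $s$.
> 2. Return all $v\in V$ that are adjacent to every vertex of $W\setminus\{v\}$.

This takes time $O(|R||B|+n\log n)$.

**Lemma 5.2 (Completion).** *Fix $K$ and a typical set $B$ with $|B|\ge 8q^{-1}\ln n$. Let $R\subseteq V\setminus B$ be fixed, or determined by the edges inside $V\setminus B$. Then*
$$\mathbb P\big(R\text{ is }(2\ln n)\text{-strong and Algorithm 1 does not return }K\big)\le 2/n .$$

*Proof.* We have $|B\cap K|\ge4\ln n\ge s$. Let $W^*$ consist of the $s$ lowest-numbered vertices of $B\cap K$. This set does not depend on the edges. Consider two bad events.

- *$R$ is $(2\ln n)$-strong, but some vertex of $B$ is misclassified.* The edges touching $B$ are independent of $R$. By Lemma 5.1, this event has probability at most $n\cdot n^{-2}=1/n$.
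- *Some vertex outside $K$ is adjacent to all of $W^*$.* This event has probability at most $n2^{-s}\le1/n$.

If $R$ is $(2\ln n)$-strong and neither event occurs, then $W=W^*$ and the output is $K$. A union bound finishes the proof; it does not matter that the two events involve some of the same edges. ∎

### 5.2 An $\widetilde O((n/k)^3+n)$ algorithm for finding cliques of size $k\ge8\sqrt{n\log n}$

**Theorem 1.** *Let $k\ge8\sqrt{n\log n}$, and let $R,B$ be any fixed disjoint sets with*
$$|R|=\lceil 64q^{-2}\ln n\rceil,\qquad |B|=\lceil 8q^{-1}\ln n\rceil .$$
*Then Filter-And-Complete$(R,B)$ runs in time $O((n/k)^3\log^2n+n\log n)$ and returns $K$ with probability at least $1-4/n$.*

*Proof.* Such sets exist, since $|R|\le n\ln2+1$ and $|B|=o(n)$.

**Runtime Analysis:** We have $|R||B|=O(q^{-3}\log^2n)$.

**Correctness Analysis:** By (1), both sets are typical except with probability $2/n$. If $R$ is typical, then
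$$|R\cap K|^2\ge q^2|R|^2/4\ge16|R|\ln n,$$
so $R$ is $(2\ln n)$-strong. Lemma 5.2 adds at most $2/n$ to the failure probability. ∎

**Remark 5.1.** Taking $k=k^*$ gives (B). In (A), the algorithm is given only a number $L\ge4n\log^2n/k^*$. Apply Theorem 1 with
$$k=\max\{8\sqrt{n\log n},\ 4n\log^2n/L\}\le k^* .$$
Then $(n/k)^2\le n$ and $(n/k)\log^2n\le L$, so the running time is $O(nL+n\log n)$.

### 5.3 A sublinear time algorithm for finding cliques of size $k=\omega(\sqrt n)$

Smaller cliques need one more lemma.

**Lemma 5.3 (Doubling).** *Fix $K$, a $\mu$-strong set $R$, and a typical set $B$ disjoint from $R$ with $q|B|\ge128\mu$. Then $\mathrm{Filter}(R,B,\mu)$ is $2\mu$-strong except with probability at most*
$$\Big(2+\frac{512\mu}{q^2|B|}\Big)e^{-\mu}.$$

*Proof.* Suppose $x$ clique vertices and $y$ other vertices pass the filter. Put $a=q|B|/4\ge32\mu$. If $x<a$, then more than half of $B\cap K$ is misclassified. Lemma 5.1 and Markov's inequality therefore give
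$$\mathbb P(x<a)\le2e^{-\mu},\qquad 
\mathbb P\Big(y>\frac{a^2}{32\mu}\Big)\le\frac{32\mu|B|e^{-\mu}}{a^2}=\frac{512\mu e^{-\mu}}{q^2|B|}.$$
Outside these events, $x>0$ and both $x$ and $y$ are at most $x^2/(32\mu)$. Hence $x^2\ge16\mu(x+y)$. ∎

Let $\lambda=k^2/n=q^2n$ and $\mu_t=2^t\lambda/10$. Let $T\ge0$ be the least integer with $\mu_T\ge2\ln n$.

> **Algorithm 2: Double-And-Complete**
>
> 1. Take fixed disjoint blocks $B_0,\dots,B_T$, with $|B_t|=\lceil ne^{-\mu_t/2}+128\mu_t/q\rceil$ for $t<T$ and $|B_T|=\lceil8q^{-1}\ln n\rceil$. Let $R_0$ consist of all other vertices.
> 2. For $t=0,\dots,T-1$, set $R_{t+1}=\mathrm{Filter}(R_t,B_t,\mu_t)$.
> 3. Return Filter-And-Complete$(R_T,B_T)$.

**Theorem 2.** *Let $k\ge10\sqrt n$ and $p=e^{-k^2/(20n)}$. Algorithm 2 runs in time $O(pn^2+(n^2/k)\log n)$ and returns $K$ with probability at least $1-56p-4/n$.*

*Proof.* We have $p\le e^{-5}<0.007$ and $e^{-\mu_t/2}=p^{2^t}\le p^{t+1}$. Also $\sum_{t<T}\mu_t\le4\ln n$. Therefore
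$$\sum_{t\le T}|B_t|\le2pn+O(q^{-1}\log n)\le n/20,\tag{2}$$
and in particular the blocks exist.

**Runtime Analysis:** Each vertex of each block is tested once, at cost $O(n)$. Completion costs $O(n\log n)$. The bound follows from (2).

**Correctness Analysis:**

**Step 1.** By (2), $\mathbb E|R_0\cap K|\ge0.95k$. Lemma 7.2 gives $|R_0\cap K|\ge0.9k$ except with probability $e^{-\Omega(k)}\le1/n$. In that case $|R_0\cap K|^2\ge0.8k^2=8\mu_0n$, so $R_0$ is $\mu_0$-strong.

**Step 2.** Let $t<T$. Given $K$, the set $R_t$ is independent of the edges touching $B_t$, because none of them was used to compute it. Moreover $q|B_t|\ge128\mu_t$ and $q^2|B_t|\ge\lambda e^{-\mu_t/2}$. By (1) and Lemma 5.3, the probability that $R_t$ is $\mu_t$-strong but $R_{t+1}$ is not $\mu_{t+1}$-strong is at most
$$e^{-16\mu_t}+2e^{-\mu_t}+\frac{512\mu_t}{\lambda}e^{-\mu_t/2}\ \le\ 55\cdot2^te^{-\mu_t/2}\ \le\ 55p(2p)^t .$$
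These bounds sum to at most $56p$.

**Step 3.** Thus $R_T$ is $(2\ln n)$-strong except with probability $56p+1/n$. It is determined by the edges inside $V\setminus B_T$. By (1), $B_T$ is typical except with probability $1/n$. Lemma 5.2 adds at most $2/n$. ∎

**Remark 5.2.** In the range of (C) we have $\lambda\to\infty$, so the failure probability is $o(1)$. The running time claimed there is of order $n^2e^{-\lambda/24}/\lambda$. This dominates $n^2e^{-\lambda/20}$. Since $\lambda=o(\log n)$, it equals $n^{2-o(1)}$, so it also dominates $(n^2/k)\log n$. This gives (C) and completes the proof of the main result of [MAC20].

## 6 Impossibility results

In this section $K$ is either a uniformly random $k$-set, or contains each vertex independently with probability $q=k/n$. In both models the law of $K$ is permutation invariant, and
$$\mathbb P(U\subseteq K)\le q^{|U|}\quad\text{for every }U\subseteq V.\tag{3}$$

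An algorithm is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer. Its *advantage* is its probability of accepting a planted graph minus its probability of accepting $G(n,\frac12)$. As in [MAC20], the conjecture concerns sequences of algorithms, one for each input size.

**Conjecture 6.1 (Planted Clique Conjecture).** *Let $\gamma>0$ be constant and $k'=O(N^{1/2-\gamma})$. Every sequence of randomized polynomial time algorithms has advantage at most $o(1)$ on $\mathsf G(N,\frac12,k')$.*

**Lemma 6.2.** *Let $M$ be a fixed set of at most $Q$ vertex pairs, and let $H$ be the set of vertices lying in more than $1/q$ of them. Let $P$ be the law of the planted adjacency matrix on $M$. Let $P'$ be its law after all entries not inside $H$ are replaced by independent fair bits. Then*
$$d_{\rm TV}(P,P')^2\le q^3Q+q(1+\ln n).$$

*Proof.* Order the vertices with $H$ first. For $v\notin H$, let $D_v$ be the set of earlier vertices paired with $v$ in $M$, and let $Y_v$ be the vector of the corresponding entries. These vectors partition the entries not inside $H$. Writing $d_v=|D_v|$, we have $qd_v\le1$ and $\sum_v d_v\le Q$.

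By the chain rule, $\mathrm{KL}(P\|P')$ is the sum over $v\notin H$ of the expected divergence of $Y_v$ from uniform, given the queried entries among earlier vertices. By convexity, each term can only grow if we also condition on $|K|$ and on which earlier vertices lie in $K$.

Let $F_v$ consist of $v$ and all later vertices. The conditioning determines $j=|D_v\cap K|$ and $\rho=|F_v\cap K|/|F_v|$. The earlier entries depend on $K$ only through the earlier vertices, so by symmetry $v\in K$ with conditional probability $\rho$. The conditional density of $Y_v$ with respect to the uniform law is thus
$$1-\rho+\rho\,2^j\,\mathbf 1\{Y_v\equiv1\text{ on }D_v\cap K\}.$$
Its variance under the uniform law is $\rho^2(2^j-1)$, which bounds the divergence by Lemma 7.3.

Now $|F_v|^2\rho^2$ counts ordered pairs from $F_v\cap K$, repeats allowed, and $2^j-1$ counts nonempty subsets of $D_v\cap K$. Since $F_v$ and $D_v$ are disjoint, (3) gives
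$$\mathbb E[\rho^2(2^j-1)]\le\Big(q^2+\frac q{|F_v|}\Big)\big((1+q)^{d_v}-1\big)\le2q^3d_v+\frac{2q}{|F_v|}.$$
The last step uses $(1+q)^{d_v}-1\le2qd_v\le2$. The sizes $|F_v|$ are distinct integers between $1$ and $n$, so summing gives $\mathrm{KL}(P\|P')\le2q^3Q+2q(1+\ln n)$. Pinsker's inequality finishes the proof. ∎

**Theorem 3.** *Assume Conjecture 6.1. Let $\delta>0$ be constant and $k=\Omega(\sqrt n)$. In either planted model, a non-adaptive polynomial time algorithm making at most $Q=O(n^{3-\delta}/k^3)$ queries has advantage at most $o(1)$.*

*Proof.* Suppose the advantage is at least a constant $\varepsilon>0$ for infinitely many $n$, and consider only those $n$. Then $1\le Q=O(n^{-\delta}q^{-3})$, so $q=O(n^{-\delta/3})$. The bound in Lemma 6.2 is therefore $o(1)$.

Put $N=\lceil n^{-\delta/2}q^{-2}\rceil$. Then $N=\Omega(n^{\delta/6})$, and for large $n$ every query set satisfies $|H|\le2qQ\le N\le n$.

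Given a graph $G'$ on $N$ vertices, let the algorithm choose its query set, and identify $H$ with the first $|H|$ vertices of $G'$. Answer queries inside $H$ from $G'$, and answer all others with fair bits. This takes time polynomial in $N$.

If $G'\sim G(N,\frac12)$, the answers have exactly the null law. If $G'$ is the planted graph restricted to its first $N$ vertices, then by symmetry they have law $P'$. By Lemma 6.2, we distinguish these two cases with advantage at least $\varepsilon-o(1)$.

In the second case, the law of $G'$ is a mixture of the laws $\mathsf G(N,\frac12,k')$, with
$$\mathbb E k'=qN=O(n^{-\delta/4}\sqrt N)=O(N^{1/2-\delta/4}).$$
By Markov's inequality, $k'\le N^{1/2-\delta/8}$ with probability $1-o(1)$. Hence some fixed $k'\le N^{1/2-\delta/8}$ gives advantage at least $\varepsilon-o(1)$. This happens for infinitely many $N$, contradicting Conjecture 6.1. ∎

## 7 Auxiliary Lemmas

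We use the following textbook facts. Theorems 1 and 2 need only the first two.

**Lemma 7.1 ([Hoe63]).** *If $X$ is a sum of $r$ independent $[0,1]$-valued random variables and $\tau>0$, then $\mathbb P(X\ge\mathbb EX+\tau)$ and $\mathbb P(X\le\mathbb EX-\tau)$ are each at most $e^{-2\tau^2/r}$.*

**Lemma 7.2 ([JŁR00, Theorem 2.10]).** *If $X$ is hypergeometric and $0<\varepsilon<1$, then $\mathbb P(X\le(1-\varepsilon)\mathbb EX)\le e^{-\varepsilon^2\mathbb EX/2}$.*

**Lemma 7.3 ([Tsy09, Section 2.4]).** *For laws $P,P'$ on a finite set, with $P'$ of full support,*
$$2\,d_{\rm TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\mathrm{Var}_{P'}(dP/dP').$$
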